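# Topological Pairings in Ring-Free Multi-Agent Networks: Analysis and Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a directed leader–follower consensus network in which each of $m$ leaders regulates one sensor node by integral feedback. We call the pairing of leaders with sensors *topological* if the closed loop is stable at sufficiently low gain for all positive edge weights and all gain ratios. We characterize topological pairings, for every $m$, in *ring-free* networks, where contracting the topological clusters leaves no cycle of length three or more. The characterization follows from an exact description of the spectrum of such networks. Under two necessary conditions on disjoint paths, the eigenvalues of the scaled steady-state gain matrices fill the positive real axis if an integer index $d$ of the graph equals one, and the open sector $|\arg\lambda|<\pi-\pi/d$ otherwise. For $m\le3$, the two conditions characterize topological pairings even in networks with rings. We also give a pairing algorithm for ring-free networks that runs in polynomial time for fixed $m$. Rings introduce numerical thresholds: we exhibit a network with two rings of $n$ nodes whose pairing is topological exactly when $n\le43$.

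## I. Introduction

The graph of a multi-agent network is often known much more accurately than its edge weights. This motivates the study of properties that hold for all weights. The authors of [1] have introduced topological clusters, the maximal sets of nodes that reach agreement for all positive weights, and have characterized them through the graph. They have also suggested that these clusters could guide the pairing of sensors with actuators in multi-zone temperature control. This paper takes up the question behind that suggestion: *which pairings work for every choice of edge weights?*

Pairing has long been studied for plants with a known steady-state gain matrix [2]–[4]. Stability under decentralized low-gain integral control is essentially D-stability of that matrix, meaning stability under all positive diagonal scalings. The author of [5] has characterized D-stable matrices of order three. More recently, the authors of [6] have given a Lyapunov characterization of robust D-stability, and the authors of [7] have treated non-square plants. These tests all take numerical data as input.

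Weight-independent spectral results are known in two main settings. The first is sign stability and its extension to ray patterns [8], [9], where the matrix entries vary independently. The entries of a network gain matrix are dependent, because paths share edges. The second is planar networks with actuators and sensors in matching order on the boundary. Their gain matrices are totally nonnegative [10], [11], and therefore have real nonnegative eigenvalues [12]. Without planarity, positivity of the principal minors gives the bound $|\arg\lambda|<\pi-\pi/m$ of [13], which does not imply stability for $m\ge3$.

Our contributions are the following. First, we give two necessary conditions for a pairing to be topological in an arbitrary directed network, and show that they suffice for at most three loops. Second, for ring-free networks satisfying these conditions, we determine the exact set of eigenvalues that occur as the weights and gains vary. This yields a necessary and sufficient condition for any number of loops. Ring-free networks include all acyclic networks, planar or not, and all networks whose followers form a bidirectional tree. The main tool is a nonvanishing lemma for sums over perfect matchings. Finally, we give an algorithm for ring-free networks, and show by examples that the spectral description fails in the presence of rings. We do not characterize networks that have both rings and four or more loops.

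Section II collects the known results that we use. Section III defines and characterizes topological pairings. Section IV presents the algorithm, Section V gives examples, and Section VI concludes.

## II. Preliminaries

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $N$ nodes and no self-loops. A weight matrix $A=[a_{vu}]$ is a nonnegative matrix with $a_{vu}>0$ exactly when $(u,v)\in\mathcal E$. In that case $u$ is a neighbor of $v$. Paths and cycles do not repeat nodes, and a path may consist of one node. Disjoint means node-disjoint. We write $\imath=\sqrt{-1}$.

A node without neighbors is a leader, and the other nodes are followers. We assume throughout that every node can be reached from a leader. This holds once the strongly connected components without incoming edges have been contracted, as in [1]. The weights are constant in time, and each follower obeys

$$\dot x_v=\sum_u a_{vu}(x_u-x_v).\tag{1}$$

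Let $\bar A$ be obtained from $A$ by scaling each follower row to have sum one. By the reachability assumption, $\bar A$ has spectral radius less than one. For constant leader states, the followers converge to a unique steady state in the convex hull of those states.

**Lemma II.1** ([1, Secs. III and IV]). *The topological clusters partition $\mathcal V$. Each has exactly one cluster root (CR) node, and no other node of the cluster receives an edge from outside it. Every leader is a CR node. A follower fails to be a CR node exactly when some other node lies on all paths from the leaders to it.*

Consider the random walk that moves from a follower $v$ to $u$ with probability $\bar a_{vu}$ and stops at a leader. Let $\mathrm{LE}(W)$ be the path obtained from a walk $W$ by erasing its loops in chronological order.

**Lemma II.2** (Fomin's identity [11]). *Let $W_1,\dots,W_q$ be independent walks from distinct nodes, and let $\ell_1,\dots,\ell_q$ be distinct leaders. Then*

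$$\det\big[\Pr(W_i\text{ ends at }\ell_j)\big]=\sum_{\eta}\operatorname{sgn}(\eta)\Pr(E_\eta).$$

*Here $\eta$ ranges over the permutations of $\{1,\dots,q\}$, and $E_\eta$ is the event that each $W_i$ ends at $\ell_{\eta(i)}$ and that $W_j$ avoids $\mathrm{LE}(W_i)$ whenever $i<j$.*

**Lemma II.3** ([14]). *If a real matrix $H$ has positive leading principal minors, there is a positive diagonal matrix $K$ such that all eigenvalues of $KH$ are real and positive.*

## III. Pairings in Consensus Networks

We first recall the stability condition for given weights. We then define topological pairings and characterize them for few loops, for acyclic networks, and for ring-free networks.

### A. Pairings of networks over weighted graphs

A pairing consists of distinct leaders $\ell_1,\dots,\ell_m$, called actuators, and nodes $s_1,\dots,s_m$, called sensors. Actuator $\ell_i$ steers sensor $s_i$ toward a set point $y_i$ by

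$$\dot x_{\ell_i}=\varepsilon k_i\,(y_i-x_{s_i}),\tag{2}$$

where $\varepsilon>0$ and $K=\operatorname{diag}(k_i)$ is positive. The other leaders stay constant.

The gain matrix $H=H(A)=[h_{ij}]$ is defined as follows: $h_{ij}$ is the steady state of $s_i$ under (1) when $\ell_j$ is held at $1$ and all other leaders at $0$. Equivalently, it is the probability that the walk from $s_i$ ends at $\ell_j$. The next lemma is standard [3], [4].

**Lemma III.1.** *If all eigenvalues of $KH$ have positive real parts, then (1)–(2) is exponentially stable for all small $\varepsilon$. If $KH$ is singular or has an eigenvalue with negative real part, then exponential stability fails for all small $\varepsilon$.*

*Proof.* The characteristic polynomial is $\det(sI+L_F)\det(sI+\varepsilon K\tilde H(s))$, where $-L_F$ is the stable follower matrix of (1) and the transfer matrix $\tilde H$ satisfies $\tilde H(0)=H$. As $\varepsilon\to0$, all but $m$ roots tend to eigenvalues of $-L_F$. Substituting $s=\varepsilon\mu$ shows that the remaining roots are $-\varepsilon\lambda+o(\varepsilon)$, where $\lambda$ ranges over the eigenvalues of $KH$. If $H$ is singular, then $0$ is a root for every $\varepsilon$. $\square$

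### B. Topological pairings

**Definition III.1** (Topological pairing). A pairing is *topological* if, for every weight matrix $A$ and every positive diagonal $K$, there is $\varepsilon_0>0$ such that (1)–(2) is exponentially stable for $0<\varepsilon<\varepsilon_0$.

The bound $\varepsilon_0$ may depend on $A$ and $K$. We write $\mathcal H(\mathcal G)$ for the set of all matrices $KH(A)$, and $\Lambda(\mathcal G)$ for the set of all their eigenvalues.

The *closed-loop graph* $\hat{\mathcal G}$ is obtained from $\mathcal G$ by adding controller nodes $c_1,\dots,c_m$ and the edges $(s_i,c_i)$ and $(c_i,\ell_i)$.

**Theorem III.1.** *Every topological pairing satisfies the following conditions:*

- *(C1) There are $m$ disjoint paths in $\mathcal G$ from the set of actuators to the set of sensors.*
- *(C2) No cycle of $\hat{\mathcal G}$ contains more than one controller node.*

*Under (C1) and (C2), all principal minors of every $H(A)$ are positive. If in addition $m\le3$, the pairing is topological.*

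*Proof.* (Necessity) We show that if either condition fails, some matrix in $\mathcal H(\mathcal G)$ is singular or has an eigenvalue with negative real part.

Suppose that (C1) fails. By Menger's theorem, a set $\mathcal X$ of fewer than $m$ nodes meets all paths from actuators to sensors. Hold the non-actuated leaders at $0$. There is a nonzero vector of actuator states for which the steady state $x$ vanishes on $\mathcal X$.

Let $\mathcal U$ be the set of nodes with a path to a sensor that avoids $\mathcal X$. This set contains no actuator, and all neighbors of its nodes lie in $\mathcal U\cup\mathcal X$. Hence $x_{\mathcal U}=\bar A_{\mathcal U\mathcal U}x_{\mathcal U}$, which forces $x_{\mathcal U}=0$. All sensors lie in $\mathcal U\cup\mathcal X$, so $H$ is singular.

Suppose that (C2) fails. After renumbering, there are $q\ge2$ disjoint paths from $\ell_i$ to $s_{i+1}$, with indices taken modulo $q$. Give their edges weight $T$ and all other edges weight $1$. If the leader states lie in $[0,1]$, the steady state satisfies $|x_v-x_u|\le N/T$ on each edge $(u,v)$ of these paths.

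Take $k_i=1$ for $i\le q$ and $k_i=1/T$ otherwise. As $T\to\infty$, the matrix $KH$ tends to the direct sum of a cyclic permutation matrix of order $q$ and a zero matrix. Some $q$th root of unity has negative real part, and so does an eigenvalue of $KH$ for large $T$.

(Sufficiency) Apply Lemma II.2 to a principal submatrix of $H$. On the event $E_\eta$, the reversed loop erasures are disjoint paths from $\ell_{\eta(i)}$ to $s_i$. By (C2), this is possible only for $\eta=\mathrm{id}$. For the same reason, the paths in (C1) join $\ell_i$ to $s_i$, so $\Pr(E_{\mathrm{id}})>0$. Thus every principal minor is positive.

Let $e_j>0$ be the sum of the principal minors of order $j$ of $KH$. Positivity of the $e_j$ settles the case $m\le2$. For $m=3$, dropping the avoidance requirement on $W_3$ gives $\det H\le h_{33}\det H_{\{1,2\}}$. Therefore

$$e_1e_2>k_3h_{33}\cdot k_1k_2\det H_{\{1,2\}}\ge e_3.$$

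The Routh–Hurwitz criterion and Lemma III.1 complete the proof. $\square$

Two sensors in one topological cluster give equal rows of $H$, so they violate (C1). For four or more loops there is a further obstruction, which the signs of the principal minors do not detect.

To study it, we remove the row-sum constraint on $\bar A$. Call a weight matrix $B$ *admissible* if its spectral radius is less than one. Let $P(B)$ be the $m\times m$ matrix with entries $[(I-B)^{-1}]_{s_i\ell_j}$.

**Lemma III.2.** *$\mathcal H(\mathcal G)$ is the set of matrices $KP(B)$ with $K$ positive diagonal and $B$ admissible.*

*Proof.* One inclusion follows from $H(A)=P(\bar A)$. Conversely, let $B$ be admissible, and apply $(I-B)^{-1}$ to the indicator vector of the leaders to obtain $g$. This vector is positive and equals $1$ at the leaders. The weights $a_{vu}=b_{vu}g_u/g_v$ have follower row sums equal to one. Hence $P(B)=\operatorname{diag}(g_{s_i})H(A)$. $\square$

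### C. Spectrum of acyclic networks

A *cycle family* is a possibly empty set of disjoint cycles of $\hat{\mathcal G}$. We identify it with the permutation $\sigma$ that sends each node on these cycles to its predecessor and fixes all other nodes. Let $w(\sigma)$ be the number of controller nodes on its cycles.

**Definition III.2** (Exchange index). Let $\mathcal G$ be acyclic and satisfy (C1). Two cycle families $\sigma$ and $\tau$ are *adjacent* if $\sigma^{-1}\tau$ has exactly one orbit with more than one node. The *exchange index* is

$$d=\max\{\,|w(\sigma)-w(\tau)|:\ \sigma\text{ and }\tau\text{ are adjacent}\,\}.$$

Thus $d$ is the largest net number of feedback loops gained by one indivisible rerouting. A single cycle is adjacent to the empty family, so $1\le d\le m$.

**Theorem III.2.** *Let $\mathcal G$ be acyclic and satisfy (C1) and (C2). If $d=1$, then $\Lambda(\mathcal G)=(0,\infty)$. If $d\ge2$, then*

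$$\Lambda(\mathcal G)=\{\lambda\ne0:\ |\arg\lambda|<\pi-\pi/d\}.$$

The proof uses the following lemma. Induction on a vertex expansion goes back to [15], and the control of angles between its terms appears in [16], where the entries are required to be close to $1$. Here the moduli are arbitrary. The terms of the sum may also point in all directions, because the hypothesis compares only matchings that differ in one cycle.

**Lemma III.3.** *Let $\Gamma$ be a finite simple undirected graph with a perfect matching. Assign numbers $r_e>0$ and $\theta_e\in\mathbb R$ to its edges, and put $r(M)=\prod_{e\in M}r_e$ and $\theta(M)=\sum_{e\in M}\theta_e$. Suppose that $|\theta(M)-\theta(M')|<\pi$ whenever $M$ and $M'$ are perfect matchings whose symmetric difference $M\triangle M'$ is a single cycle. Then*

$$\sum_{M\text{ perfect}}r(M)\,e^{\imath\theta(M)}\ne0.$$

*Proof.* Call a vertex set $U$ *good* if both $U$ and its complement induce subgraphs with perfect matchings. For good $U$ and $t\in[0,1]$, put

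$$Z_U(t)=\sum_M r(M)e^{\imath t\theta(M)},$$

where $M$ ranges over the perfect matchings of $\Gamma[U]$. For $v\in U$, call $u\in U$ a *partner* of $v$ if $vu$ belongs to one of these matchings. In that case $U-v-u$ is good.

We prove the following statements for all good sets of size at most $n$, by induction on the even number $n$.

- (a) $Z_U$ has no zero on $[0,1]$. It therefore has a unique continuous real argument $\alpha_U$ with $\alpha_U(0)=0$.
- (b) For each $v\in U$ and each $t$, the number $\alpha_U(t)$ lies between the least and the greatest of the numbers
$$\beta_u(t)=t\theta_{vu}+\alpha_{U-v-u}(t),$$
where $u$ ranges over the partners of $v$.
- (c) Let $|U\triangle U'|=2$ and fix $t$. There are perfect matchings $M$ of $\Gamma[U]$ and $M'$ of $\Gamma[U']$ such that $M\triangle M'$ is a single path joining the two vertices of $U\triangle U'$, and
$$\alpha_U(t)-\alpha_{U'}(t)\le t\big(\theta(M)-\theta(M')\big).$$

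For $n=0$, we have $Z_\emptyset=1$ and nothing else to prove. Assume the statements for $n-2$.

*Proof of (a) and (b).* Let $|U|=n$ and $v\in U$. Expanding at $v$ gives

$$Z_U(t)=\sum_u r_{vu}\,|Z_{U-v-u}(t)|\,e^{\imath\beta_u(t)}.\tag{3}$$

Let $u$ and $u'$ be distinct partners of $v$. Apply (c) to $U-v-u$ and $U-v-u'$, obtaining $M$ and $M'$. Add $vu$ to $M$, add $vu'$ to $M'$, and add one fixed perfect matching of the complement of $U$ to both. The resulting perfect matchings of $\Gamma$ differ in a single cycle. The hypothesis now gives $\beta_u(t)-\beta_{u'}(t)<\pi$.

Thus all $\beta_u(t)$ lie in an interval of length less than $\pi$. The sum (3) is therefore nonzero and has an argument in $[\min_u\beta_u(t),\max_u\beta_u(t)]$. For any fixed partner $u$, this argument equals $\beta_u(t)$ plus the principal argument of $Z_U(t)e^{-\imath\beta_u(t)}$. The latter lies in $(-\pi,\pi)$. Hence this argument is continuous in $t$ and vanishes at $t=0$, so it equals $\alpha_U(t)$.

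*Proof of (c).* Fix $t$ and use a second induction on $|U|+|U'|$. Let $U\triangle U'=\{v,v'\}$, and suppose first that $v\in U$. By (b), some partner $u$ of $v$ satisfies

$$\alpha_U(t)\le t\theta_{vu}+\alpha_{U-v-u}(t).$$

If $u=v'$, then $U-v-u=U'$. Take any perfect matching $M'$ of $\Gamma[U']$ and put $M=M'+vu$.

Otherwise $(U-v-u)\triangle U'=\{u,v'\}$. The second induction gives matchings $M_1$ and $M'$ for this smaller pair. Their symmetric difference is a path from $u$ to $v'$. It avoids $v$, because $v$ lies in neither set. Hence $M=M_1+vu$ and $M'$ have the required properties.

If instead $v\in U'$, use (b) to choose a partner $u$ with $\alpha_{U'}(t)\ge t\theta_{vu}+\alpha_{U'-v-u}(t)$. The same argument applies, with $vu$ added to the second matching.

The lemma is statement (a) for the whole vertex set at $t=1$. $\square$

*Proof of Theorem III.2.* Since $\mathcal G$ is acyclic, every weight matrix $B$ is admissible and $\det(I-B)=1$. Extend $B$ by positive weights on the new edges of $\hat{\mathcal G}$, and put $k_i=b_{\ell_ic_i}b_{c_is_i}$. Let $\hat B(z)$ be the extended matrix with each entry $b_{\ell_ic_i}$ multiplied by $-z$. Taking a Schur complement gives

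$$p(z):=\det(I+zKP(B))=\det(I-\hat B(z)).$$

By Lemma III.2 and the nonsingularity in Theorem III.1, $\Lambda(\mathcal G)$ consists of the numbers $-1/z$ such that $p(z)=0$ for some positive weights.

In the Leibniz expansion of $\det(I-\hat B(z))$, each cycle contributes minus the product of its entries in $\hat B(z)$. By acyclicity and (C2), each cycle contains exactly one controller node. The signs therefore cancel, and

$$p(z)=\sum_\sigma z^{w(\sigma)}\prod_{v:\,\sigma(v)\ne v}b_{v\sigma(v)},\tag{4}$$

where $\sigma$ ranges over the cycle families.

Let $\Gamma$ be the bipartite graph with two vertices $v,\bar v$ for each node $v$ of $\hat{\mathcal G}$, and with an edge $v\bar u$ whenever $u=v$ or $u$ is a neighbor of $v$. Its perfect matchings are the sets $M_\sigma=\{v\,\overline{\sigma(v)}\}$. Two families are adjacent exactly when their matchings differ in a single cycle.

*Step 1: $p$ has no zero with $|\arg z|<\pi/d$.* Apply Lemma III.3 with angle $\arg z$ on the edges $\ell_i\bar c_i$ and angle $0$ elsewhere. Take the moduli from the entries of $I-\hat B(z)$. Matchings that differ in one cycle have angles differing by at most $d|\arg z|<\pi$. Hence (4) is nonzero.

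It follows that every eigenvalue satisfies $|\arg\lambda|\le\pi-\pi/d$. Since $K$ can be scaled, this proves the theorem for $d=1$. From now on, let $d\ge2$.

*Step 2: zeros come arbitrarily close to $e^{\imath\pi/d}$.* We degenerate to an edge of the Newton polytope, an idea also used for zero-free sectors in [17]. Choose adjacent families with $w(\sigma)-w(\tau)=d$. Put $r_e=1$ on $M_\sigma\cup M_\tau$ and $r_e=\delta$ elsewhere, and set $b_{vu}=r_{v\bar u}/r_{v\bar v}$. The union $M_\sigma\cup M_\tau$ contains exactly two perfect matchings. Therefore, as $\delta\to0$,

$$p(z)\prod_v r_{v\bar v}\ \longrightarrow\ z^{w(\tau)}(1+z^d).$$

The claim follows from Hurwitz's theorem on zeros of limits.

*Step 3: $p$ has no zero with $|\arg z|=\pi/d$.* Suppose otherwise. By conjugating and rescaling, we may take the zero to be $e^{\imath\psi}$ with $\psi=\pi/d$. Choose $x\ne0$ with $x=\hat B(e^{\imath\psi})x$. Put $\omega_v=-e^{\imath\psi}$ at the actuators and $\omega_v=1$ elsewhere.

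If $x_v\ne0$, then $x_v/\omega_v$ lies in the real cone generated by the values at the neighbors of $v$. By Carathéodory's theorem, it is a positive combination of one or two of these values that are linearly independent over $\mathbb R$. Select such neighbors, and call $v$ *single* or *double* accordingly. An actuator has only one neighbor in $\hat{\mathcal G}$, so it is never double.

The selected edges contain no cycle of single nodes. Indeed, multiplying the relations around such a cycle would show that $-e^{\imath\psi}$ is positive, whereas $0<\psi<\pi$. Thus, following selected neighbors from any single node leads to a double node.

Replace $\psi$ by a slightly smaller $\psi'$. Keep the values at the double nodes and the zero nodes, and recompute the values at the single nodes from their relations. These values change continuously. At each double node, the two selected values remain independent, so the two coefficients can be adjusted to restore the relation while staying positive.

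Use these coefficients as weights, and give all unselected edges weight zero. The resulting polynomial vanishes at $e^{\imath\psi'}$ and equals $1$ at $0$. Now replace the zero weights by small positive ones. By Hurwitz's theorem, a zero with $|\arg z|<\pi/d$ persists, contrary to Step 1.

*Step 4: the sector is filled.* The largest value of $|\arg\lambda|$ over the eigenvalues of $KH(A)$ is continuous in $(A,K)$, because no eigenvalue is zero. The parameter set is connected. This function takes the value $0$ by Theorem III.1 and Lemma II.3. By Steps 1–3, it has the unattained supremum $\pi-\pi/d$. It therefore takes every value in $[0,\pi-\pi/d)$. Conjugation and scaling of $K$ give the whole open sector. $\square$

### D. Ring-free networks

The *cluster condensation* $\mathcal G_c$ is obtained by contracting each topological cluster to one node, deleting self-loops, and merging parallel edges. Each actuator and sensor is replaced by its cluster.

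**Definition III.3** (Ring-free network). A network is *ring-free* if $\mathcal G_c$ has no cycle of length three or more.

Cycles inside a topological cluster are unrestricted. In a ring-free network, each strongly connected component $\mathcal T$ of $\mathcal G_c$ with at least two nodes is a tree of followers whose edges all occur in both directions. Choose a root for each such tree and modify it as follows:

1. Replace each node $v$ by two nodes $v^-$ and $v^+$, joined by the edge $(v^-,v^+)$.
2. For each node $u$ with parent $v$ in the tree, replace the two edges between them by $(u^-,v^-)$ and $(v^+,u^+)$.
3. Attach edges entering $\mathcal T$ at $v$ to $v^-$. Attach edges leaving $\mathcal T$ at $v$, and any sensor at $v$, to $v^+$.

The result is the *reduced graph* $\mathcal G^*$. It is acyclic and has at most $2N$ nodes.

**Lemma III.4.** *For a ring-free network, $\mathcal H(\mathcal G)=\mathcal H(\mathcal G_c)=\mathcal H(\mathcal G^*)$.*

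*Proof.* Steady states are constant on topological clusters. By Lemma II.1, the steady-state equations at the CR nodes are then those of $\mathcal G_c$, with the weights of merged edges added. Every weight matrix of $\mathcal G_c$ arises in this way. This proves the first equality.

For the second, we use Lemma III.2. A weight matrix $B$ of $\mathcal G_c$ is admissible exactly when each tree block $B_{\mathcal T}$ has spectral radius less than one. The component $\mathcal T$ maps its vector of weighted inputs to its node values by $(I-B_{\mathcal T})^{-1}$. Its replacement in $\mathcal G^*$ acts by $Q^{-1}$, where

$$Q=(I-B_-)\,\Delta^{-1}(I-B_+).\tag{5}$$

Here $B_-$ and $B_+$ hold the weights among the minus and the plus nodes, and the diagonal matrix $\Delta$ holds the weights of the edges $(v^-,v^+)$.

The matrix $I-B_{\mathcal T}$ is a nonsingular M-matrix. Gaussian elimination from the leaves to the root has positive pivots and creates no new off-diagonal entries. It therefore factors $I-B_{\mathcal T}$ in the form (5).

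Conversely, $B_-\Delta^{-1}B_+$ is diagonal, because each node has at most one parent. Thus the off-diagonal entries of any $Q$ in (5) are negative on the tree edges and zero elsewhere. Since $Q^{-1}\ge0$, it is a nonsingular M-matrix. Hence $Q=D(I-B_{\mathcal T})$, with $D$ positive diagonal and $B_{\mathcal T}$ of spectral radius less than one. The factor $D^{-1}$ can be absorbed into the weights of the edges entering $\mathcal T$. $\square$

We can now state the characterization.

**Theorem III.3.** *A pairing in a ring-free network is topological if and only if the reduced graph $\mathcal G^*$ satisfies (C1), (C2), and the following condition:*

- *(C3) The exchange index is at most two.*

*Whenever $\mathcal G^*$ satisfies (C1) and (C2), the set $\Lambda(\mathcal G)$ is given by Theorem III.2, with $d$ the exchange index of $\mathcal G^*$.*

*Proof.* The last statement follows from Lemma III.4.

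(Sufficiency) If $d\le2$, then $\Lambda(\mathcal G)$ lies in the open right half-plane, and Lemma III.1 applies.

(Necessity) Suppose that $\mathcal G^*$ violates (C1) or (C2). The proof of Theorem III.1 gives a matrix in $\mathcal H(\mathcal G^*)=\mathcal H(\mathcal G)$ that is singular or has an eigenvalue with negative real part. If both conditions hold and $d\ge3$, then $\Lambda(\mathcal G)$ meets the open left half-plane. In each case, Lemma III.1 shows that the pairing is not topological. $\square$

**Remark III.1.** We note three consequences.

- In any network, given sets of actuators and sensors admit at most one topological pairing. By (C2), it must be the pairing defined by any $m$ disjoint paths between the two sets.
- In a ring-free network, a topological pairing remains topological when some loops are switched off, because (C1)–(C3) pass to subsets of the loops.
- For a topological pairing in a ring-free network, the eigenvalues are either always real, or they fill the open right half-plane as the weights and gains vary. Nothing in between occurs.

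## IV. Topological Pairing Algorithm

By Remark III.1, only one candidate pairing has to be tested. The following algorithm finds it and checks the conditions of Theorem III.3.

**Algorithm 1** (Search for a topological pairing)

*Input:* a ring-free network, a set of $m$ actuators, and a set of $m$ sensors.

1. Compute the topological clusters and the reduced graph $\mathcal G^*$.
2. Find $m$ disjoint paths from the actuators to the sensors in $\mathcal G^*$. If none exist, reject. Otherwise pair the two ends of each path.
3. Compute the set $\mathcal W$ of pairs $(w(\sigma),w(\tau))$ over all adjacent cycle families of the closed-loop graph of $\mathcal G^*$.
4. If $(q,0)\in\mathcal W$ for some $q\ge2$, reject.
5. If $|q-q'|\ge3$ for some $(q,q')\in\mathcal W$, reject. Otherwise output the pairing.

**Theorem IV.1.** *For a ring-free network, Algorithm 1 outputs the topological pairing if one exists, and rejects otherwise. It can be implemented in time $N^{O(m)}$.*

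*Proof.* Since $\mathcal G^*$ is acyclic, only the empty family has $w=0$. The families adjacent to it are the single cycles. Thus Steps 2, 4, and 5 test (C1), (C2), and (C3), respectively. Correctness follows from Theorem III.3 and Remark III.1.

For Step 1, the criterion in Lemma II.1 is tested by deleting one node at a time. Every node other than a CR node is then merged with its neighbors. Step 2 is a maximum-flow problem.

For Step 3, list the nodes of $\mathcal G^*$ in topological order, followed by the controller nodes. Only the $m$ edges $(c_i,\ell_i)$ point backward. A cycle family enters an initial segment of the list as often as it leaves it, so at most $2m$ of its edges cross the boundary of the segment.

Let $X$ be the set of vertices of the bipartite graph $\Gamma$ that correspond to an initial segment. A partial solution is a pair of matchings, each covering $X$, using only edges that meet $X$, and having at most $2m$ edges that leave $X$. Its record consists of:

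- the edges of each matching that leave $X$;
- the way in which the symmetric difference connects its leaving edges in pairs through $X$;
- the number of cycles of the symmetric difference inside $X$;
- the number of edges $\ell_i\bar c_i$ in each matching.

There are $N^{O(m)}$ possible records. When the next node $v$ is added, the old record determines which edges may be chosen at $v$ and $\bar v$. Together with these at most four choices, it determines the new record. We can therefore generate all attainable records node by node. The final records with exactly one cycle give $\mathcal W$. $\square$

For an acyclic graph, (C2) says that the indicator of the edges $(c_i,\ell_i)$ sums to one on every cycle of the closed-loop graph. The authors of [18] have shown that this property can be tested in polynomial time. Thus only our test of (C3) needs $m$ to be fixed.

## V. Examples

### A. Comparison with topological clusters

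The network in [1, Fig. 4] has leader clusters $\mathsf A,\mathsf B,\mathsf C$ and follower clusters $\mathsf D,\mathsf E,\mathsf F$. In its condensation, $\mathsf D$ has neighbors $\mathsf A,\mathsf C$, the node $\mathsf E$ has neighbors $\mathsf A,\mathsf B$, and $\mathsf F$ has neighbors $\mathsf D,\mathsf E$.

Sensors at $\mathsf D,\mathsf E,\mathsf F$ lie in distinct topological clusters. Nevertheless, they admit no topological pairing with the three leaders, because $\{\mathsf D,\mathsf E\}$ meets all paths from leaders to sensors.

Now take actuators $\mathsf A,\mathsf B$ and sensors $\mathsf E,\mathsf F$. The paths $\mathsf A\to\mathsf D\to\mathsf F$ and $\mathsf B\to\mathsf E$ are disjoint, while every path from $\mathsf B$ to $\mathsf F$ contains $\mathsf E$. By Theorem III.1, the pairing $(\mathsf A,\mathsf F)$, $(\mathsf B,\mathsf E)$ is topological.

### B. Comparison with existing pairing tests

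Let $m\ge2$. Take a chain of followers $s_1\to s_2\to\dots\to s_m$, an edge $(\ell_i,s_i)$ for each $i$, and one more edge $(\ell_m,s_1)$. This graph is acyclic.

Its closed-loop graph has $m$ disjoint short cycles $\ell_i\to s_i\to c_i\to\ell_i$. Its only other cycle runs through $\ell_m$, the whole chain, and $c_m$, and meets every short cycle. Hence (C1) and (C2) hold.

Two families of short cycles are adjacent only if they differ in one cycle. Let $\sigma$ consist of all the short cycles and $\tau$ of the long one. The only nontrivial orbit of $\sigma^{-1}\tau$ is

$$(s_m,\ c_{m-1},\ \ell_{m-1},\ s_{m-1},\ \dots,\ c_1,\ \ell_1,\ s_1).$$

Thus $d=m-1$. Every sector in Theorem III.2 therefore occurs, and this pairing is topological exactly when $m\le3$.

For $m=4$, give the edge $(s_3,s_4)$ weight $T$ and all other edges weight $1$. With $K=\operatorname{diag}(2,2,2,T+1)$,

$$\det(I+zKH)=(1+z)^4+Tz/8.$$

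By the Routh–Hurwitz criterion, the closed loop is unstable for all small $\varepsilon$ when $T>64(1+\sqrt2)$. Yet all principal minors of $H$ are positive for all weights, and hence so are the diagonal relative gains of [2]. The restriction $m\le3$ in Theorem III.1 is therefore sharp.

### C. Networks with rings

First take a directed cycle of three sensors, each fed by its own actuator. Conditions (C1) and (C2) hold. The inverse of $KH$ is a nonsingular M-matrix of order three, so $|\arg\lambda|<\pi/6$ by [13]. Unit weights and gains give the nonreal eigenvalue $1/(2-e^{2\pi\imath/3})$. Thus one cycle of length three already produces a set $\Lambda(\mathcal G)$ that is not listed in Theorem III.2.

Such intermediate angles can decide stability. Take two disjoint directed cycles of $n\ge2$ nodes, with distinguished nodes $o_1$ and $o_2$. Make every other node on these cycles a sensor fed by its own actuator. Add one more pair $(\ell_0,s_0)$ and the edges

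$$(\ell_0,o_1),\quad(o_1,o_2),\quad(o_2,s_0),\quad(\ell_0,s_0).$$

Conditions (C1) and (C2) hold for every $n$.

**Theorem V.1.** *This pairing is topological if and only if $n\le43$.*

*Proof.* Let $z\ne0$ and $\operatorname{Re}z\ge0$. The number $-1/z$ is an eigenvalue of $KH$ exactly when the steady-state equations have a nonzero complex solution with $x_{\ell_i}=-zk_ix_{s_i}$.

At a sensor $j$ on a ring, these equations give $(1+\gamma_jz)x_j=p_jx_{j-1}$. Here $p_j\in(0,1)$ is the normalized weight of the incoming ring edge, and $\gamma_j=(1-p_j)k_j$. Going around the ring, the value at the distinguished node is a positive multiple of its outside input divided by

$$Y=1-\rho\prod_{j=1}^{n-1}(1+\gamma_jz)^{-1}.$$

Here $\rho$ is the product of the normalized ring weights. The parameters $\rho\in(0,1)$ and $\gamma_j>0$ can be chosen freely, and $\operatorname{Re}Y>0$. A nonzero solution must therefore have $x_{\ell_0}\ne0$. With $Y_1$ and $Y_2$ for the two rings, the eigenvalue condition becomes

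$$\frac1z+\kappa_1+\frac{\kappa_2}{Y_1Y_2}=0.\tag{6}$$

The constants $\kappa_1,\kappa_2>0$ can be chosen freely through $k_0$ and the two weights at $s_0$.

Let $z=\imath\omega$ with $\omega>0$. Equation (6) holds for some $\kappa_1,\kappa_2>0$ exactly when $\arg Y_1+\arg Y_2<-\pi/2$. The rings have equal length, so this is attainable exactly when $\arg Y<-\pi/4$ is attainable. With $t_j=\arctan(\gamma_j\omega)$ and $t=\sum_{j=1}^{n-1}t_j$, the latter inequality reads

$$\sqrt2\,\rho\,\cos(t+\pi/4)\prod_{j=1}^{n-1}\cos t_j>1.\tag{7}$$

Inequality (7) requires $t>3\pi/2$. In that case put $t_0=\max\{7\pi/4-t,\,0\}$, so that $\cos(t+\pi/4)\le\cos t_0$. The $n$ angles $t_0,\dots,t_{n-1}$ lie in $[0,\pi/2)$ and have sum at least $7\pi/4$. Hence $n\ge4$.

Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, the left side of (7) is at most $\sqrt2\,\rho\,f(n)$, where

$$f(n)=\cos^n\!\frac{7\pi}{4n}.$$

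This value is attained when every $t_j$ equals $7\pi/(4n)$. Thus a purely imaginary eigenvalue occurs for some weights and gains exactly when $n\ge4$ and $f(n)>1/\sqrt2$. The same concavity shows that $f$ increases for $n\ge4$, and

$$f(43)\approx0.7030<1/\sqrt2<f(44)\approx0.7087.$$

For $n\le43$, no eigenvalue ever lies on the imaginary axis, zero being excluded by Theorem III.1. Lemma II.3 gives one choice of parameters with all eigenvalues positive. By connectedness, all eigenvalues always have positive real parts.

For $n\ge44$, take a solution of (6) with $z=\imath\omega$. Since $1/(Y_1Y_2)$ is not real, (6) determines the real numbers $\kappa_1,\kappa_2$ continuously from $z$. They remain positive when $z$ moves slightly into the right half-plane. This gives an eigenvalue with negative real part. Lemma III.1 completes the proof. $\square$

## VI. Conclusion

We asked which pairings of actuators and sensors in a consensus network are stable under low-gain integral control for all edge weights. For at most three loops, two conditions on disjoint paths give the answer. For ring-free networks with any number of loops, one further integer, the exchange index, determines the whole set of possible eigenvalues, and stability holds exactly when it is at most two.

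Two questions remain open. One is whether (C3) can be tested in polynomial time when $m$ is part of the input. The other is the characterization for networks with rings and at least four loops, which would have to account for thresholds such as the one in Theorem V.1.
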